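# Stable interpolation by neural networks with few prescribed inner weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a short explicit list of inner weight vectors that serves for all interpolation problems of a given size. In fixed dimension $d$ the list has $(\log N)^{O(\log\log N)}$ entries. For any $N$ nodes at mutual distances at least $q$, and any nondecreasing sigmoidal activation function, an average of ai-nets along these vectors gives an exact linear interpolant. Its Lebesgue constant is close to 1 and its inner weights are $O(N^{1-1/d+\varepsilon}/q)$. The exponent $1-1/d$ is optimal for the logistic function. Polylogarithmically many vectors suffice if quasi-polynomial weights are allowed. They also determine measures with $N$ atoms, with quasi-polynomial distortion of the Wasserstein distance.

*Keywords:* Neural networks; Approximate interpolation; Ridge functions; Projections of finite sets

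## 1. Introduction

Let $X\subset R^d$, $d\ge2$, be a set of at most $N$ nodes, and let $f:X\to R$ give the values to be interpolated. We write $|x|$ for the maximum norm, $\|f\|=\max_X|f|$, $\#Y$ for the cardinality of $Y$, and $\log$ for the logarithm to base 2. The set $X$ is *$q$-separated* if $|a-b|\ge q$ for all distinct $a,b\in X$.

Our networks have the form

$$F(x)=\sum_j c_j\,\sigma(w_j\cdot x+b_j),\tag{1}$$

where $\sigma$ is nondecreasing, with limits 0 at $-\infty$ and 1 at $+\infty$. We call the $w_j$ inner weights, the $b_j$ thresholds and the $c_j$ outer weights. The *interpolation error* of $F$ is $\max_X|F-f|$.

For wide classes of activation functions, $N$ neurons give zero error [6,7,13]. Llanas and Sainz [9] asked how to obtain the weights without training, and introduced the approximate interpolation nets (*ai-nets*). In several variables they choose a vector $w$ for which the numbers $w\cdot a$, $a\in X$, are distinct, sort these numbers, and write the network in closed form.

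Any $w$ prescribed in advance fails for some pair of nodes. Moreover, the inner weights of an ai-net are inversely proportional to the gaps between projected nodes, and these gaps can be tiny even when the nodes are well separated.

A natural remedy is to add several ai-nets along fixed directions. Sums of ridge functions $g_i(w_i\cdot x)$ interpolate all data on $X$ exactly when no nonzero signed measure on $X$ has zero projection along every $w_i$ [3]. The relevant earlier work therefore concerns recovery from projections.

- Rényi [14] and Heppes [5] proved that $n+1$ projections determine every planar set of $n$ points. In $R^d$, $n(d-1)+1$ directions in general position suffice, and about $(d-1)\log n$ are necessary [4].
- Matoušek, Přívětivý and Škovroň [10] proved that $O(\log n\log\log n)$ generic directions suffice in the plane. This is a uniqueness theorem, and it gives no useful bound on weights. The number of directions needed for uniqueness is also studied in [8].
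- Dym et al. [4] obtain stable recovery, with distortion of order $n^2$, from a list of order $n^2d$ directions.

These results leave a large gap between what uniqueness requires and what is known to give stability.

**Problem.** *Is there a short explicit list of directions along which every interpolation problem with $N$ separated nodes can be solved, without training and with weights polynomial in $N$?*

We give such a list. For fixed $d$ and $\varepsilon>0$, our results are as follows.

- There are $(\log N)^{O(\log\log N)}$ explicit directions that give exact, uniformly bounded interpolation on every $q$-separated set. The inner weights are $O(N^{1-1/d+\varepsilon}/q)$ and depend on the nodes only through $N$ and $q$.
- For the logistic function and polynomially bounded outer weights, no list of $N^{o(1)}$ directions achieves an exponent below $1-1/d$.
- For each $0<\theta\le1$, a list of $(\log N)^{O(1/\theta)}$ directions works with inner weights $O(2^{(\log N)^{1+\theta}}/q)$.

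The main theorem also allows $d$ to grow with $N$.

The directions are built from numbers with few nonzero digits. Suppose that two nodes $a,b$ have almost the same projection. As the digits are revealed, they define shrinking boxes around $a$. Either these boxes lose nodes quickly, which cannot continue for long, or $b$ can predict the next digit. Repeated predictions of nonzero digits succeed only for a small fraction of the list.

Several ingredients have precedents. Sampling a source at random positions, and arguing by prediction of the next symbol, come from the theory of extractors and condensers [12,15]. Large well-embedded subsets and telescoping ratios of ball sizes occur in [11]. The passage from few collisions to a bounded inverse is familiar from sparse recovery [2]. To our knowledge, their use here for real projections, and the resulting bounds, are new.

Section 2 defines the sparse numbers and proves the prediction estimates. Section 3 constructs the directions, and Section 4 the networks. Section 5 contains lower bounds. Section 6 treats Lipschitz data without a separation assumption, and Section 7 states what remains open.

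## 2. Sparse slopes

Fix $0<\varepsilon\le1$. Throughout Sections 2–4 and 6 we assume

$$N\ge N_0(\varepsilon),\qquad 2\le d\le N^{1/(\log\log N)^3},\qquad 1+\varepsilon\le K\le\log N.\tag{2}$$

The parameter $K$ trades the size of the weights against the number of directions. The letter $C$ denotes constants depending only on $\varepsilon$.

Put $\tau=(1+\varepsilon)^{1/6}$, and let $c\ge5$ be the least integer with $c\le\tau(c-4)$. Define

$$h=\lceil\log N\rceil,\qquad s=\lceil\log d\rceil,\qquad B=h^c,\qquad D=h^{c-4},$$

$$\beta=K^{-1/2},\qquad \kappa=\tau K^{1/2},\qquad m=2c+4,$$

$$r=m+\left\lceil\frac{8m\log h}{\log K}\right\rceil,\qquad L=\left\lfloor\frac{(1-1/\tau)K\log N}{2s\log B}\right\rfloor.$$

Let $S_0=0$ and $S_{j+1}=L+\lfloor\tau S_j\rfloor$. Let $J$ be the least index with $B^{S_J}\ge N^\kappa$, and set

$$S=S_J,\qquad M=2S+1,\qquad G=2MB^L.$$

**Lemma 1.** *If $N_0(\varepsilon)$ is large enough, then:*

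1. *$2r\le\min(h,L)$ and $\beta+r/L\le K^{-1/4}$;*
2. *$2\le S\le h^2$ and $J\le\min(h,C\log(2s))$;*
3. *$3rMD/(B-1)\le1/h$ and $1+2D(1+B\ln(MB^S))\ln N\le h^{2c}$;*
4. *$D^\beta\ge B^{1/\kappa}$, $\ \tau\kappa\le K/\tau$ and $G^s\le N^{K-K/\tau}$.*

**Proof.** The first two inequalities of part 4 follow from $B\le D^\tau$ and $\tau^3\le K^{1/2}$.

By (2), $r\le C\log h$ and $L\ge K(\log h)^2/C$. Thus $r/L\le C/(K\log h)$, whereas
$$K^{-1/4}-K^{-1/2}\ge\frac{1-(1+\varepsilon)^{-1/4}}{K}.$$
This proves part 1.

The minimality of $J$ gives
$$S\le L+\frac{\tau\kappa\log N}{\log B}\le\frac{2K\log N}{\log B}\le h^2.$$
Also $S_j\ge L\tau^{j-1}$ for $j\ge1$, and $S_{J-1}\le K\log N/\log B\le CsL$. This proves part 2.

Now $M\le3h^2$, so the left sides in part 3 are $O(h^{-2}\log h)$ and $O(h^{2c-1}\log h)$. Finally, $2M\le B$, so $G^s\le B^{2Ls}\le N^{K-K/\tau}$. □

We call $1,\dots,S$ the *levels*. The $j$th *block* consists of the levels $S_{j-1}<i\le S_j$, and has length $L_j\ge L$. Define

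$$T=\Big\{t=\sum_{i=1}^S e_iB^{-i}:\ e_i\in\{0,\dots,B-1\},\ \text{each block has exactly $r$ nonzero digits}\Big\}.$$

Then $T\subset(0,1)$ and

$$\#T\le(SB)^{rJ}.\tag{3}$$

Probabilities refer to the uniform distribution on $T$. We write $t^{(i)}=\sum_{l<i}e_lB^{-l}$, so that

$$e_i\le B^i(t-t^{(i)})<e_i+1\qquad(1\le i\le S).\tag{4}$$

Let $V$ be a real normed space, and give $V\times V$ the norm $|(u,v)|=\max(|u|,|v|)$. Put $\pi_t(u,v)=u+tv$. Consider points $p_z=(u_z,v_z)$ indexed by a set $Z$ with $\#Z\le N$. Repetitions are allowed. For $a\in Z$, let

$$n_a(R)=\#\{z\in Z:|p_z-p_a|\le R\}.$$

A *scale* is a number $\rho=(1-1/B)^n$ with $n$ an integer. Given $\rho$ and $t$, define pseudometrics on $Z$ by

$$\xi(a,z)=\frac{|v_z-v_a|}{\rho},\qquad \zeta_i(a,z)=\frac{B^i\,|\pi_{t^{(i)}}(p_z-p_a)|}{\rho}.$$

With $\lambda_i=2(S+1-i)+1$, define the boxes

$$\begin{aligned}
P_i(a)&=\{z:\xi(a,z)\le\lambda_i,\ \zeta_i(a,z)\le MB\}&&(1\le i\le S+1),\\
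P_i'(a)&=\{z:\xi(a,z)\le\lambda_i-1,\ \zeta_i(a,z)\le(M-2)B\}&&(1\le i\le S),\\
Q_i(a)&=\{z:\xi(a,z)\le\lambda_i-2,\ \zeta_i(a,z)\le M\}&&(1\le i\le S).
\end{aligned}$$

They satisfy $a\in Q_i(a)\subset P_i'(a)\subset P_i(a)$. We say that

- level $i$ is *dispersed* for $a$ if $\#P_i(a)>D\,\#Q_i(a)$;
- $a$ *predicts* the digit $y$ at level $i$ if at least $\#P_i'(a)/D$ elements $z\in P_i'(a)$ satisfy $|\zeta_i(a,z)-y|\le M+2$.

Both notions depend on $t$ only through $e_1,\dots,e_{i-1}$.

**Lemma 2.** *We have $P_1(a)=\{z:|p_z-p_a|\le M\rho\}$ and $P_{i+1}(a)\subset P_i(a)$. If $e_i=0$, then $P_{i+1}(a)=Q_i(a)$. At each level, $a$ predicts at most $3MD$ digits.*

**Proof.** The two equalities follow from the definitions, since $\lambda_1=M$ and $t^{(1)}=0$. If $z\in P_{i+1}(a)$, then

$$\zeta_i(a,z)\le\zeta_{i+1}(a,z)/B+e_i\,\xi(a,z)\le M+(B-1)M=MB,$$

so $z\in P_i(a)$. Each $z$ satisfies $|\zeta_i(a,z)-y|\le M+2$ for at most $2M+5\le3M$ integers $y$. Double counting gives the last assertion. □

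**Lemma 3.** *Suppose that*

$$(1-1/B)\rho<|v_a-v_b|\le\rho,\qquad |\pi_t(p_a-p_b)|\le B^{-i}|v_a-v_b|.$$

*If level $i$ is not dispersed for $a$, then $b$ predicts $e_i$ at level $i$.*

**Proof.** We have

$$\pi_{t^{(i)}}(p_a-p_b)=\pi_t(p_a-p_b)-(t-t^{(i)})(v_a-v_b).$$

Hence $\zeta_i(a,b)$ is within 1 of $B^i(t-t^{(i)})\xi(a,b)$. By (4), this number is within 1 of $e_i$. Therefore

$$|\zeta_i(a,b)-e_i|\le2,\qquad \zeta_i(a,b)\le B+1,\qquad \xi(a,b)\le1.$$

Since $M+B+1\le(M-2)B$, the triangle inequality gives

$$Q_i(a)\subset P_i'(b)\subset P_i(a).$$

It also gives $|\zeta_i(b,z)-e_i|\le M+2$ for every $z\in Q_i(a)$. By hypothesis, $\#Q_i(a)\ge\#P_i(a)/D\ge\#P_i'(b)/D$. □

**Lemma 4.** *For each $a\in Z$ there is a set $E(a)\subset T$ of probability at most $h^{-2}$ such that, for $t\notin E(a)$, every scale $\rho$ and every block $j$:*

(I) *$a$ predicts fewer than $m$ of the nonzero digits of the block;*

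(II) *if fewer than $m$ nonzero digits of the block lie at levels that are not dispersed for $a$, then*

$$\#P_{S_{j-1}+1}(a)>D^{\beta L_j}\,\#P_{S_j+1}(a).$$

**Proof.** We first fix $\rho$ and $j$.

*Failure of (I).* Condition on the positions of the nonzero digits. Their values are then independent and uniform on $\{1,\dots,B-1\}$. The set predicted at a level depends only on earlier digits. By Lemmas 1 and 2, the probability of failure is at most

$$\binom rm\left(\frac{3MD}{B-1}\right)^m\le h^{-m}.\tag{5}$$

*Failure of (II).* Fix the digits before block $j$, and suppose that (II) fails. At a dispersed level with $e_i=0$, Lemma 2 gives $\#P_i(a)>D\,\#P_{i+1}(a)$. The boxes are nested, so the block has at most $\beta L_j$ such levels. It therefore has at most $H=\lfloor\beta L_j+r\rfloor$ dispersed levels in all. At least $r-m$ of them carry nonzero digits.

Encode the block by three items:

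- the ordered list of its $r$ nonzero digits;
- the ranks, among the dispersed levels of the block, of the first $r-m$ dispersed levels that carry nonzero digits;
- the positions of the other $m$ nonzero digits.

The block can be decoded from left to right, because the digits already recovered determine whether the next level is dispersed. The probability of failure is thus at most

$$\frac{\binom H{r-m}\binom{L_j}m}{\binom{L_j}r}
=\frac{\binom H{r-m}}{\binom{L_j}{r-m}}\binom rm\frac{\binom{L_j}m}{\binom{L_j-r+m}m}
\le K^{-(r-m)/4}(2r)^m\le h^{-m}.\tag{6}$$

Here we used $H/L_j\le K^{-1/4}$, $L_j\ge2r$, $2r\le h$ and the definition of $r$.

*The union over scales.* Call $\rho$ *active* if

$$n_a(M\rho)\ge(1+1/D)\,n_a(B^{-S}\rho).$$

The nondecreasing function $\ln n_a$ has total increase at most $\ln N$. For an active $\rho$, it increases by at least $1/(2D)$ on $(B^{-S}\rho,M\rho]$. A positive number belongs to at most $1+B\ln(MB^S)$ of these intervals. By Lemma 1, there are at most $h^{2c}-1$ active scales.

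Suppose that $\rho$ is not active, and put $I=\{z:|p_z-p_a|\le B^{-S}\rho\}$. At every level $i$ we have $I\subset Q_i(a)$ and $\zeta_i(a,z)\le2$ on $I$. Moreover, fewer than $\#I/D$ elements of $P_i(a)$ lie outside $I$. Consequently no level is dispersed, and (II) holds vacuously. Also, no digit larger than $M+4$ is predicted. Hence (I) can fail only if at least $m$ nonzero digits of the block are at most $M+4$. This last event does not depend on $\rho$, and its probability obeys the bound (5).

Let $E(a)$ be the union, over all blocks, of this event and of the failures at active scales. Its probability is at most $2Jh^{2c-m}\le2h^{-3}\le h^{-2}$. □

## 3. Existence of universal separating directions

Put $Z_t=\{a\in Z:t\notin E(a)\}$. The next lemma says that, on $Z_t$, a large contraction of distances requires a large drop in the number of nearby points.

**Lemma 5.** *Let $a\in Z_t$, $R'>0$ and*

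$$Y=\{z\in Z_t:|\pi_t(p_z-p_a)|\le R'\}.$$

*There is an $R>0$ such that $|p_z-p_a|\le R$ for all $z\in Y$, and*

$$R\le GR'\left(\frac{n_a(R)}{\#Y}\right)^{K/\tau}.\tag{7}$$

**Proof.** Choose $b\in Y$ maximizing $U=|v_b-v_a|$. If $U\le R'$, then $R=2R'$ has both properties.

Otherwise, let $j\in\{0,\dots,J\}$ be the largest index with $B^{S_j}\le U/R'$. Choose the scale $\rho$ with $(1-1/B)\rho<U\le\rho$, and put $R=M\rho$. For $z\in Y$ we have $\xi(a,z)\le1$ and

$$\zeta_{S_j+1}(a,z)\le B^{S_j+1}(R'+B^{-S_j}U)/\rho\le2B.$$

Thus $Y\subset P_{S_j+1}(a)\subset P_1(a)$, which proves the first assertion.

Lemma 3 applies to $a,b$ at every level $i\le S_j$. By (I) for $b$, each of the first $j$ blocks has fewer than $m$ nonzero digits at levels that are not dispersed for $a$. We apply (II) for $a$ to these blocks and multiply:

$$\frac{n_a(R)}{\#Y}\ge\frac{\#P_1(a)}{\#P_{S_j+1}(a)}\ge D^{\beta S_j}\ge B^{S_j/\kappa}.$$

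The middle inequality is strict if $j\ge1$. The left side is at most $N$, and $B^{S_J/\kappa}\ge N$, so $j<J$. By the maximality of $j$,

$$\frac U{R'}<B^{S_{j+1}}\le B^{L+\tau S_j}\le B^L\left(\frac{n_a(R)}{\#Y}\right)^{\tau\kappa}.$$

Since $R\le2MU$ and $\tau\kappa\le K/\tau$, we obtain (7). □

We now define the directions. Embed $R^d$ in $R^{2^s}$ by appending zeros. When a vector is split into its two halves, $\pi_t$ halves the dimension. Each $(t_1,\dots,t_s)\in T^s$ therefore defines a vector $w\in R^d$ by

$$w\cdot x=\pi_{t_s}\circ\cdots\circ\pi_{t_1}(x).\tag{8}$$

The coordinates of $w$ are products of some of the $t_l$. The first is 1, so $|w|=1$. In the plane, $w=(1,t)$.

Let $W$ be the list of these vectors, indexed by $T^s$, and let $k=(\#T)^s$ be its length.

**Theorem 1.** *Under assumptions (2),*

$$\log k\le C\,\log d\,\log\log(4d)\,\frac{(\log\log N)^2}{\log K}.\tag{9}$$

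*For every $X\subset R^d$ with $\#X\le N$, there are subsets $X_w\subset X$, $w\in W$, with the following properties.*

(a) *Every node belongs to $X_w$ for at least $(1-1/h)k$ entries of $W$.*

(b) *If $a,b\in X_w$, then $|w\cdot(a-b)|\ge N^{-K}|a-b|$.*

(c) *If $X$ is $q$-separated and $a,b\in X_w$ are distinct, then $|w\cdot(a-b)|\ge qN^{1/d-K}/3$.*

**Proof.** Inequality (9) follows from (3), Lemma 1 and $r\le C\log h/\log K$.

Set $X^0=X$ and $p_z^0=z$. For $l=1,\dots,s$, apply Lemma 4 to the family $(p_z^{l-1})_{z\in X^{l-1}}$. Let $X^l$ be the corresponding set $Z_{t_l}$, and put $p_z^l=\pi_{t_l}(p_z^{l-1})$. Define $X_w=X^s$.

Given $t_1,\dots,t_{l-1}$, a surviving node is discarded at stage $l$ with probability at most $h^{-2}$. Since $s\le h$, this proves (a).

Take distinct $a,b\in X_w$ and any $R_s>|w\cdot(a-b)|$. Starting from the last stage, Lemma 5 gives radii $R_{s-1},\dots,R_0$ such that the sets

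$$Y_l=\{z\in X^l:|p_z^l-p_a^l|\le R_l\}$$

satisfy

$$Y_l\subset Y_{l-1},\qquad R_{l-1}\le GR_l\left(\frac{\#Y_{l-1}}{\#Y_l}\right)^{K/\tau}.$$

The ratios telescope. With $n=\#Y_0\le N$, Lemma 1 gives

$$R_s\ge G^{-s}R_0\,n^{-K/\tau}\ge N^{-K}R_0\,(N/n)^{K/\tau}.\tag{10}$$

Since $b\in Y_s\subset Y_0$, we have $R_0\ge|a-b|$. Letting $R_s$ decrease to $|w\cdot(a-b)|$ proves (b).

If $X$ is $q$-separated, a comparison of volumes gives $n\le(1+2R_0/q)^d\le(3R_0/q)^d$. Thus $R_0\ge qn^{1/d}/3$. Since $K/\tau\ge1/d$, inequality (10) proves (c). □

**Notes**

1. The sets $X_w$ depend only on the nodes. They are found by counting points in boxes at finitely many scales.

2. The exponent in (b) cannot be below 1, even if the directions may depend on $X$. The chords of a regular $N$-gon have $N$ equally spaced directions, each with at least $N/2-1$ disjoint chords. Hence, for every $w$ with $|w|=1$, every set of more than $N/2+1$ vertices contains a pair with $|w\cdot(a-b)|\le\pi|a-b|/N$.

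## 4. Interpolation by averages of ai-nets

Let $X$ be $q$-separated and let $A>0$. Define

$$g=\frac{qN^{1/d-K}}3,\qquad \Omega=\frac{2A}{g},\qquad \omega=\frac1h+1-\sigma(A)+\sigma(-A).$$

For $w\in W$, order $X_w=\{z_1,\dots,z_n\}$ by increasing projection, and put

$$\sigma_j(x)=\sigma\big(A+\Omega\,w\cdot(z_j-x)\big),$$

$$F_w[f](x)=\sum_{j=1}^{n-1}\big(f(z_j)-f(z_{j+1})\big)\sigma_j(x)+f(z_n)\sigma_n(x).$$

If $X_w$ is empty, put $F_w[f]=0$. This is the ai-net of [9, formula (28)] for the nodes $X_w$, with all gaps replaced by their common lower bound $g$. Our network is the average

$$F[f]=\frac1k\sum_{w\in W}F_w[f].\tag{11}$$

It has the form (1), with at most $kN$ neurons. Its inner weights are the vectors $-\Omega w$, $w\in W$.

**Theorem 2.** *The network (11) has interpolation error at most $2\omega\|f\|$, and $|F[f](x)|\le\|f\|$ for all $x\in R^d$.*

**Proof.** Put $\sigma_0=0$. Summation by parts gives

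$$F_w[f]=\sum_{j=1}^nf(z_j)(\sigma_j-\sigma_{j-1}).$$

The functions $\sigma_j-\sigma_{j-1}$ are nonnegative, and their sum is at most 1. By Theorem 1(c),

$$(\sigma_j-\sigma_{j-1})(z_j)\ge\sigma(A)-\sigma(-A).$$

After averaging, $F[f]=\sum_{a\in X}f(a)\varphi_a$, where $\varphi_a\ge0$ and $\sum_a\varphi_a\le1$. This gives the uniform bound. By Theorem 1(a),

$$\varphi_a(a)\ge(1-1/h)(\sigma(A)-\sigma(-A))\ge1-\omega.$$

Consequently

$$|F[f](a)-f(a)|\le\Big(1-\varphi_a(a)+\sum_{b\ne a}\varphi_b(a)\Big)\|f\|\le2\omega\|f\|.\qquad\square$$

Let $\Phi f$ denote the restriction of $F[f]$ to $X$.

**Theorem 3.** *Suppose that $\omega<1/2$, and put*

$$f_p=\sum_{i=0}^{p-1}(I-\Phi)^if,\qquad f_\infty=\lim_{p\to\infty}f_p.$$

*Then $F[f_p]$ has interpolation error at most $(2\omega)^p\|f\|$. The network $F[f_\infty]$ is an exact interpolant, depends linearly on $f$, and satisfies*

$$\sup_{R^d}|F[f_\infty]|\le\frac{\|f\|}{1-2\omega},\qquad \sum_j|c_j|\le\frac{2N\|f\|}{1-2\omega}.\tag{12}$$

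*There is also an exact interpolant that uses at most $N$ of the same neurons and satisfies the second bound in (12).*

**Proof.** Theorem 2 gives $\|I-\Phi\|\le2\omega<1$. Hence the series converges, $\|f_\infty\|\le\|f\|/(1-2\omega)$, and $f-\Phi f_p=(I-\Phi)^pf$. The bounds (12) follow from Theorem 2 and from the outer weights in (11).

Suppose that more than $N$ neurons have nonzero coefficients $c_j$. Their restrictions to $X$ satisfy a nontrivial linear relation, with coefficients $y_j$. Choose its sign so that $\sum_j\operatorname{sign}(c_j)y_j\le0$. Replace $c_j$ by $c_j+uy_j$, and increase $u$ from 0 until a coefficient vanishes. This preserves the values on $X$ and does not increase $\sum_j|c_j|$. Repetition leaves at most $N$ neurons. □

**Corollary 1.** *Fix $d\ge2$, $\sigma$, and $0<\varepsilon,\theta\le1$. For large $N$, every problem on a $q$-separated set of at most $N$ nodes has an exact neural interpolant with $\sup|F|\le(1+\varepsilon)\|f\|$ and $\sum|c_j|\le4N\|f\|$. Its inner weights can be taken from either of two lists that depend on the nodes only through $N$ and $q$:*

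- *$(\log N)^{O(\log\log N)}$ vectors of norm $O(N^{1-1/d+\varepsilon}/q)$;*
- *$(\log N)^{O(1/\theta)}$ vectors of norm $O(2^{(\log N)^{1+\theta}}/q)$.*

**Proof.** Choose $A$, independently of $N$, so that $(1-2\omega)^{-1}\le1+\varepsilon$ and $\omega<1/2$ for large $N$. Apply (9) and Theorem 3 with $K=1+\varepsilon$ and with $K=(\log N)^\theta$. □

## 5. Lower bounds

We first recall the classical cube obstruction; see [4,10].

**Lemma 6.** *Given $k\le(d-1)\lfloor\log N\rfloor$ directions, there is a problem with at most $N$ nodes and values $\pm1$ for which every sum of ridge functions in these directions has error at least 1.*

**Proof.** Divide the directions into $\lfloor\log N\rfloor$ groups of at most $d-1$. Choose $y_l\ne0$ orthogonal to the $l$th group, with lengths such that the subset sums $y_I$ are distinct. The functional $F\mapsto\sum_I(-1)^{\#I}F(y_I)$ annihilates every ridge function in question. Take $f(y_I)=(-1)^{\#I}$. □

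The next bound concerns the size of the weights. Its dimension count on a grid is related to the counting argument of [1].

**Theorem 4.** *Let $\sigma(t)=1/(1+e^{-t})$ and $X=\{0,\dots,n-1\}^d$, $n\ge2$. Let $w_1,\dots,w_k$ be any vectors of norm 1, let $\Omega\ge1$, and let $p$ be a positive integer with*

$$p<\frac{n^{d-1}}{kd\,\Omega}.$$

*There is an $f:X\to\{-1,1\}$ with the following property. Every network of error at most $1/2$, whose inner weights have the form $\lambda w_i$ with $|\lambda|\le\Omega$, satisfies $\sum_j|c_j|\ge2^{p-1}$.*

**Proof.** Cover each set $w_i\cdot X$ by at most $\Omega dn$ disjoint intervals of length at most $1/\Omega$. Let $\mathcal P$ be the space of functions $\sum_i g_i(w_i\cdot x)$ on $X$, where $g_i$ is a polynomial of degree less than $p$ on each interval. Then

$$\dim\mathcal P\le k\Omega dnp<n^d.$$

Hence there is a signed measure $\mu$ on $X$, with $\sum_a|\mu(a)|=1$, that annihilates $\mathcal P$. Choose $f=\pm1$ so that $\int f\,d\mu=1$.

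The function $\sigma$ is analytic and bounded by 1 on $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimates, on a real interval of length 1 its Taylor polynomial of degree $p-1$ at the midpoint has error at most $\sum_{i\ge p}\pi^{-i}\le2^{-p}$. Every admissible neuron is therefore within $2^{-p}$ of $\mathcal P$ on $X$, whatever its threshold. It follows that

$$\frac12\le\int F\,d\mu\le2^{-p}\sum_j|c_j|.\qquad\square$$

Here $N=n^d$ and $q=1$. If $d$ is fixed, $k=N^{o(1)}$ and $\sum|c_j|\le N^{O(1)}$, Theorem 4 forces

$$\Omega\ge N^{1-1/d-o(1)}.$$

Thus the exponent $1-1/d$ in Corollary 1 is optimal in every dimension $d\ge2$.

## 6. Lipschitz data without separation

Theorem 1(b) does not involve $q$. We use it to obtain a bound that survives when nodes approach one another.

**Theorem 5.** *Assume (2). Let $\#X\le N$, and let $f:X\to R$ be 1-Lipschitz. There are continuous piecewise linear functions $g_w$ such that $f(x)=\sum_{w\in W}g_w(w\cdot x)$ on $X$ and*

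$$\sum_w\operatorname{Lip}(g_w)\le\Lambda:=N^{3K\log N/\log\log N}.$$

**Proof.** We show by induction on $p$ that, if $\#X<(h/3)^p$, one can achieve

$$1+\sum_w\operatorname{Lip}(g_w)\le(2dN^K)^p.$$

The empty set, and hence the case $p=0$, is trivial.

By Theorem 1(a), some $w$ satisfies $\#(X\setminus X_w)\le\#X/h$. Form a set $X'$ as follows. For each $z\in X\setminus X_w$, include $z$, the node of $X_w$ with the largest projection at most $w\cdot z$, and the node of $X_w$ with the smallest projection at least $w\cdot z$, whenever these exist. Then $\#X'\le3\#X/h$.

By induction, $f$ is interpolated on $X'$ by a ridge sum $F'$ whose profiles have total Lipschitz constant $\Lambda'\le(2dN^K)^{p-1}-1$. The residual $f-F'$ is $(1+d\Lambda')$-Lipschitz on $X$.

Let $g$ interpolate this residual at the projections of $X_w$, linearly between them and constantly outside their range. By Theorem 1(b),

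$$\operatorname{Lip}(g)\le N^K(1+d\Lambda').$$

For $z\in X\setminus X_w$, the residual vanishes at $z$ and at its neighbours in $X_w$, so $g(w\cdot z)=0$. Therefore $F'(x)+g(w\cdot x)$ interpolates $f$ on all of $X$. Moreover,

$$1+\Lambda'+\operatorname{Lip}(g)\le2dN^K(1+\Lambda'),$$

which completes the induction.

Finally, take $p=1+\lfloor\log N/\log(h/3)\rfloor$ and use $2d\le N$. For large $N$, $(2dN^K)^p\le\Lambda$. □

Write $\mathcal W_1$ for the 1-Wasserstein distance, and $\mu_w$ for the image of a measure $\mu$ under $x\mapsto w\cdot x$.

**Corollary 2.** *If the probability measures $\mu,\nu$ on $R^d$ have at most $N$ atoms together, then*

$$\Lambda^{-1}\mathcal W_1(\mu,\nu)\le\max_{w\in W}\mathcal W_1(\mu_w,\nu_w)\le d\,\mathcal W_1(\mu,\nu).$$

*In particular, for fixed $d$ and $0<\theta\le1$ and for large $N$, a list of $(\log N)^{O(1/\theta)}$ explicit projections has distortion at most $2^{(\log N)^{2+\theta}}$.*

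**Proof.** Each projection is $d$-Lipschitz, which gives the upper bound. By Kantorovich–Rubinstein duality, $\mathcal W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz functions $f$. Apply Theorem 5 on the union of the supports:

$$\int f\,d(\mu-\nu)=\sum_w\int g_w\,d(\mu_w-\nu_w)\le\Lambda\max_w\mathcal W_1(\mu_w,\nu_w).$$

For the last assertion, take $K=(\log N)^\theta$. □

## 7. Conclusions

The separating vector of a multidimensional ai-net can be replaced by a short list prescribed before the nodes are known. In fixed dimension, $(\log N)^{O(\log\log N)}$ explicit vectors give exact and uniformly bounded interpolation, with the optimal exponent for the inner weights. The thresholds come from counting and sorting. The outer weights come from a closed expression and a geometrically convergent linear correction.

The results are asymptotic, and we have not tried to make $N_0$ or the constants practical. Two questions remain open here. The first is whether polynomial weights can be achieved with $O(d\log N)$ directions, which would match Lemma 6. The second is whether the quasi-polynomial bounds of Section 6 can be made polynomial for lists as short as ours.
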